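\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds on the non-stationarity of cascades of one-sided quasi-stationary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A one-sided channel is quasi-stationary if its hookup with every stationary source is stationary. Contrary to a published statement, cascading does not preserve this property. This paper measures how far from stationary a cascade of $k$ such channels can be. An inequality, valid for all stationary sources and all standard alphabets, bounds the oscillation in time of the input/output correlations. Gaussian cascades with infinite-dimensional intermediate alphabets show that it is sharp: up to a constant factor for fixed $k$, and in the exponent when $k$ grows. For a white Gaussian source and fixed $0<\alpha<1$, the number of channels needed to imitate every variance-preserving linear Gaussian channel of norm at most $\alpha$ on the first $N$ letters is $(2/\pi^2+o(1))\ln^2N/\ln(1/\alpha)$. Finally, cascades of $k+1$ channels produce strictly more input/output distributions than cascades of $k$ channels, even with finite alphabets.
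\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

The ergodic theorems of information theory apply most directly when the input and the output of a channel are jointly stationary. In \cite{Simon13}, a channel is called quasi-stationary when this happens for every stationary source. For two-sided sequences this is ordinary stationarity of the channel. For one-sided sequences it is weaker, because the channel may draw an initial state which makes up for the missing past.

Proposition 9 of \cite{Simon13} asserts that a cascade of quasi-stationary channels is quasi-stationary. This is not so: an advance followed by a delay is a counterexample. The present paper determines how much of the assertion survives for a cascade of $k\geq2$ channels.

Let $X$ be the stationary input and $Z$ the output of such a cascade. Let $\rho(n)=E[f(T^nX)g(T^nZ)]$, where $T$ is the shift and $f(X)$, $g(Z)$ have second moments at most $1$. A stationary hookup would make $\rho$ constant. What is true is that
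$$
\Big|\sum_{j=1}^N(-1)^j\rho(n_j)\Big|\leq\frac{N^{1-s}}{\cos^{k-2}(\pi s/2)}
$$
for all times $n_1\leq\dots\leq n_N$ and all $0\leq s<1$.

Constructions show that this inequality is essentially optimal. Let $\alpha_k(N)$ be the radius of the largest operator-norm ball of $N\times N$ matrices all of which occur as the cross-covariance of the first $N$ letters of a white Gaussian input and output. The bound on $\alpha_k(N)$ given by the inequality is matched in three regimes:
\begin{itemize}
\item for fixed $k$, $\alpha_k(N)$ is of order $(\ln N)^{k-2}/N$;
\item for $k\sim c\ln N$, $\alpha_k(N)=N^{-\delta(c)+o(1)}$ with an explicit exponent $\delta(c)$;
\item for $k\sim c\ln^2N$, $\alpha_k(N)$ tends to $\exp(-2/(\pi^2c))$.
\end{itemize}
Thus about $\ln^2N$ hops, each with a stationary hookup, are necessary and sufficient to produce an arbitrary linear time variation of fixed amplitude on $N$ letters. The same order holds for time-varying binary symmetric channels fed by fair bits, with crossover probabilities bounded away from $0$ and $1$. These constructions use the standard alphabet $\mathbb{R}^{\mathbb{N}}$ between the hops, and they prescribe the hookup with the given source only.

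Section \ref{SecRelated} discusses earlier work and Section \ref{SecModel} sets up the model. The inequality is proved in Section \ref{SecOscillation}. Section \ref{SecGaussian} builds Gaussian cascades from Toeplitz operators, and Section \ref{SecLength} derives the asymptotics of $\alpha_k(N)$. Section \ref{SecBinary} treats binary sources and shows that the hierarchy of cascades by length is strict.

\section{Related works}\label{SecRelated}

Cascades of stationary channels are stationary \cite{Gray11}, and cascades of two-sided asymptotically mean stationary channels are asymptotically mean stationary \cite{FGK81}. One-sided versions are the subject of \cite{Simon13}. No quantitative study of cascades of quasi-stationary channels seems to have been published.

In operator form, quasi-stationarity is the identity $U^*KU=K$ by which Brown and Halmos \cite{BH64} characterize Toeplitz operators. Products of Toeplitz operators are rarely Toeplitz \cite{BH64}, but they are asymptotically Toeplitz \cite{BH82}. The inequality above is a uniform quantitative form of the latter fact. For $k=3$ its logarithm is that of the triangular projection \cite{KP70}. Factorization into finite scalar Toeplitz matrices without a norm constraint \cite{YL16} is a different problem, which needs a number of factors linear in $N$.

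The closest quantitative results come from quantum query complexity. Lemma \ref{LemNest} below writes $\rho(n)$ as a product of contractions and of projections which increase with $n$. This is the form of an algorithm for ordered search in the ``bomb'' model of Lin and Lin \cite{LL16}. They prove that bounded-error complexity in that model is, up to constant factors, the square of quantum query complexity. Exact quantum ordered search takes $(1/\pi+o(1))\ln N$ queries, by the lower bound of H{\o}yer, Neerbek and Shi \cite{HNS02} and the algorithms of Carolan and Childs \cite{CC26}. Once the link with channels is made, these results predict the order $\ln^2N$. They give neither the constant $2/\pi^2$ nor the behaviour of shorter cascades, and they are not used in the proofs.

Several ideas are borrowed. Translation-invariant search algorithms go back to \cite{FGGS99}. Small steps with quadratically small loss are the Zeno effect used in \cite{LL16}. Motion at speed $\pi$ on a logarithmic scale is also what lies behind the constant of \cite{HNS02,CC26}, and no priority is claimed for that mechanism. Lemma \ref{LemTruncation} is the argument of Helson and Szeg\H{o} \cite{HS60}, and Lemma \ref{LemSpectral} is a case of Rosenblum's diagonalization \cite{Rosenblum65}. Proofs of both are included.

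\section{Sources, Channels and Cascades}\label{SecModel}

Alphabets are standard Borel spaces, processes are indexed by $\mathbb{N}=\{0,1,\dots\}$, and $T$ denotes the shift on any sequence space. A channel $[A,\nu,B]$ is a probability kernel from $A^{\mathbb{N}}$ to $B^{\mathbb{N}}$. Its hookup with a source $\mu$ is given by $\mu\nu(F\times G)=\int_F\nu(x,G)\,d\mu$.

\begin{definition}
A channel $\nu$ is quasi-stationary if $\mu\nu$ is stationary for every stationary $\mu$. A $k$-cascade is a Markov chain of processes
$$
X=Y^0\to Y^1\to\dots\to Y^k=Z
$$
in which $X$ is stationary and each transition is a quasi-stationary channel.
\end{definition}

In a $k$-cascade every pair $(Y^{l-1},Y^l)$ is stationary. The following converse is used in all the constructions.

\begin{lemma}\label{LemPatch}
Let $Y^0\to\dots\to Y^k$ be a Markov chain of processes. If each $Y^l$ is i.i.d.\ and each pair $(Y^{l-1},Y^l)$ is stationary, then the chain is a $k$-cascade.
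\end{lemma}
\begin{proof}
Let $\mu$ be the distribution of $Y^{l-1}$ and $\nu'$ a regular conditional distribution of $Y^l$ given $Y^{l-1}$. Fix a countable generating field of input events. Let $\Omega$ be the set of sequences whose orbit visits each event $F$ of this field with frequency $\mu(F)$. Then $T^{-1}\Omega=\Omega$ and $\mu(\Omega)=1$. For any stationary source $\eta$ and any such $F$,
$$
\eta(F\cap\Omega)=\int_\Omega\frac1n\sum_{i<n}1_F\circ T^i\,d\eta\longrightarrow\eta(\Omega)\mu(F).
$$
Hence $\eta|_\Omega=\eta(\Omega)\mu$. Put $\nu(x,.)=\nu'(x,.)$ on $\Omega$ and $\nu(x,.)=\delta_y$ elsewhere, where $y$ is a fixed constant sequence. Then $\mu\nu=\mu\nu'$, and $\eta\nu=\eta(\Omega)\,\mu\nu'+\eta|_{\Omega^c}\times\delta_y$ is stationary.
\end{proof}

{\bf Example.} Let $X$ be a sequence of independent fair bits, $Y=TX$, and $Z=(\xi,Y_0,Y_1,\dots)$ with $\xi$ a new fair bit. Since $Y=TX=TZ$, both $(X,Y)$ and $(Y,Z)$ are stationary. By Lemma \ref{LemPatch}, $X\to Y\to Z$ is a $2$-cascade. But $P(X_0\neq Z_0)=1/2$, while $X_n=Z_n$ for $n\geq1$. This contradicts Proposition 9 of \cite{Simon13}. The proof given there identifies two distinct variables of integration when it applies Fubini's theorem.

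\begin{definition}
A real $N\times N$ matrix $C$ is $k$-realizable if there is a $k$-cascade in which $X$ and $Z$ are jointly Gaussian, each is i.i.d.\ $\mathcal{N}(0,1)$, and $E[Z_iX_j]=C_{ij}$ for $0\leq i,j<N$. The supremum of the numbers $\alpha$ such that every $C$ of operator norm at most $\alpha$ is $k$-realizable is denoted by $\alpha_k(N)$.
\end{definition}

On the first $N$ letters, such a cascade multiplies the input by $C$ and adds independent Gaussian noise of covariance $I-CC^*$. Since the identity channel is quasi-stationary, $\alpha_k(N)$ is non-decreasing in $k$.

\section{Oscillation of a Cascade}\label{SecOscillation}

This section bounds the time variation of an arbitrary cascade. No assumption of ergodicity, memory or continuity is made.

\begin{proposition}\label{PropOscillation}
Consider a $k$-cascade with $k\geq2$, and real measurable functions $f,g$ with $E[f(X)^2]\leq1$ and $E[g(Z)^2]\leq1$. Let $\rho(n)=E[f(T^nX)g(T^nZ)]$. For all integers $0\leq n_1\leq\dots\leq n_N$ and all $0\leq s<1$,
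\begin{equation}\label{EqMain}
\Big|\sum_{j=1}^N(-1)^j\rho(n_j)\Big|\leq\frac{N^{1-s}}{\cos^{k-2}(\pi s/2)}.
\end{equation}
In particular,
\begin{equation}\label{EqUpper}
\alpha_k(N)\leq\frac{N^{-s}}{\cos^{k-2}(\pi s/2)}.
\end{equation}
\end{proposition}

Three lemmas are needed. Let $H_l$ be the complex $L^2$ space of the distribution of $Y^l$, and let $U$ be the isometry $f\mapsto f\circ T$ on each $H_l$. Let $K_l:H_{l-1}\to H_l$ be the contraction given by $(K_lf)(Y^l)=E[f(Y^{l-1})\mid Y^l]$. By the Markov property,
\begin{equation}\label{EqRho}
\rho(n)=\langle K_k\cdots K_1U^nf,U^ng\rangle.
\end{equation}

\begin{lemma}\label{LemNest}
Fix $M$. On each $H_l$ there are orthogonal projections $E_0\leq\dots\leq E_M$, and there are vectors $a\in H_1$ and $b\in H_{k-1}$ of norm at most $1$, such that
$$
\rho(n)=\langle E_nK_{k-1}E_n\cdots K_2E_na,b\rangle\qquad(0\leq n\leq M).
$$
The product contains $k-1$ projections.
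\end{lemma}
\begin{proof}
Stationarity of $(Y^{l-1},Y^l)$ gives $U^*K_lU=K_l$. In (\ref{EqRho}), replace each $K_l$ by $(U^*)^{M-n}K_lU^{M-n}$. The formula follows with $E_n=U^{M-n}(U^*)^{M-n}$, $a=K_1U^Mf$ and $b=K_k^*U^Mg$.
\end{proof}

Let $\sigma$ be normalized Lebesgue measure on the unit circle, and put
$$
\theta=\frac{\pi s}2,\qquad h(z)=\Big(\frac{1-z}{1+z}\Big)^s,\qquad w=|h|.
$$
The function $h$ belongs to the Hardy space $H^1$. On the circle, $h=we^{\pm i\theta}$ and $w(-z)=1/w(z)$. For a finitely supported sequence $u=(u_j)$ in a Hilbert space, put
$$
\hat u(z)=\sum_ju_jz^j,\qquad\|u\|_s^2=\int\|\hat u\|^2w\,d\sigma.
$$

\begin{lemma}\label{LemTruncation}
If $u^+$ is obtained from $u$ by setting to zero the terms of index $j<i$, then $\|u^+\|_s\leq\|u\|_s/\cos\theta$.
\end{lemma}
\begin{proof}
Let $u^-=u-u^+$. The function $\langle\hat u^+(z),\hat u^-(z)\rangle$ is a polynomial in $z$ without constant term, so its integral against $h\,d\sigma$ vanishes. Since $|w-h\cos\theta|=w\sin\theta$, the Cauchy--Schwarz inequality gives
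$$
|\langle u^+,u^-\rangle_s|\leq\sin\theta\,\|u^+\|_s\|u^-\|_s.
$$
Therefore
$$
\|u\|_s^2\geq\|u^+\|_s^2-2\sin\theta\,\|u^+\|_s\|u^-\|_s+\|u^-\|_s^2\geq\cos^2\theta\,\|u^+\|_s^2.
$$
\end{proof}

\begin{lemma}\label{LemInterval}
If $J$ is an interval of $m$ integers, then $\|1_J\|_s^2\leq m^{1-s}/\cos\theta$.
\end{lemma}
\begin{proof}
Write $h=\sum_jh_jz^j$. Since $w\cos\theta=\operatorname{Re}h$,
$$
\cos\theta\,\|1_J\|_s^2=\sum_{j<m}(m-j)h_j=:c_m.
$$
The series $\Gamma(z)=\sum_{m\geq1}c_mz^{m-1}$ equals $h(z)/(1-z)^2$, so it satisfies $(1-z^2)\Gamma'=(2(1-s)+2z)\Gamma$. Comparing coefficients,
$$
c_0=0,\qquad c_1=1,\qquad c_{m+1}=c_{m-1}+\frac{2(1-s)}m\,c_m.
$$
By convexity of $x^{-s}$,
$$
(m+1)^{1-s}-(m-1)^{1-s}=(1-s)\int_{m-1}^{m+1}x^{-s}dx\geq2(1-s)m^{-s}.
$$
Induction now gives $c_m\leq m^{1-s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropOscillation}]
Apply Lemma \ref{LemNest} with $M=n_N$. On each $H_l$, put $Q_1=E_{n_1}$, $Q_i=E_{n_i}-E_{n_{i-1}}$ for $2\leq i\leq N$, and $Q_{N+1}=I-E_{n_N}$. These projections are mutually orthogonal and sum to $I$.

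If $k=2$, the sum in (\ref{EqMain}) is $\sum_{i\leq N}\langle Q_ia,Q_ib\rangle\sum_{j=i}^N(-1)^j$. Its modulus is at most $1$, which is enough.

Assume $k\geq3$. For sequences supported in $\{1,\dots,N\}$, define $(\mathcal{E}u)_j=E_{n_j}u_j$. One has $\|u\|_s^2=\sum_i\|Q_iu\|_s^2$, and on the component $Q_iu$ the map $\mathcal{E}$ deletes the terms of index $j<i$. By Lemma \ref{LemTruncation},
$$
\|\mathcal{E}u\|_s\leq\|u\|_s/\cos\theta.
$$
Applying the same contraction $K_l$ to every term does not increase $\|.\|_s$.

Take $u_j=E_{n_j}a$ and $v_j=E_{n_j}b$ for $1\leq j\leq N$. By Lemma \ref{LemInterval},
$$
\|u\|_s^2=\sum_{i\leq N}\|Q_ia\|^2\,\|1_{\{i,\dots,N\}}\|_s^2\leq N^{1-s}/\cos\theta,
$$
and the same bound holds for $v$. Let $u'=K_{k-1}\mathcal{E}\cdots\mathcal{E}K_2u$, with $k-3$ factors $\mathcal{E}$. Then $\rho(n_j)=\langle u'_j,v_j\rangle$. Since $w(-z)=1/w(z)$,
$$
\Big|\sum_j(-1)^j\rho(n_j)\Big|=\Big|\int\langle\hat u'(z),\hat v(-z)\rangle\,d\sigma\Big|\leq\|u'\|_s\|v\|_s\leq\frac{N^{1-s}}{\cos^{k-2}\theta}.
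$$

For (\ref{EqUpper}), apply (\ref{EqMain}) to a cascade realizing $\alpha\diag((-1)^n)$, with $f(x)=x_0$, $g(z)=z_0$ and $n_j=j-1$.
\end{proof}

For $N\geq3$, the choice $s=1-1/\ln N$ gives $\cos(\pi s/2)\geq1/\ln N$, hence
\begin{equation}\label{EqLog}
\Big|\sum_{j=1}^N(-1)^j\rho(n_j)\Big|\leq e(\ln N)^{k-2}.
\end{equation}
In particular $\rho(n)$ always converges, since otherwise some alternating sums would grow linearly.

\section{Gaussian Cascades}\label{SecGaussian}

This section reduces the realization of all matrices of a given norm to the transport of a single vector by Toeplitz operators.

Let $V,V'$ be separable real Hilbert spaces. A {\em filter} is a contraction from $\ell^2(\mathbb{Z},V)$ to $\ell^2(\mathbb{Z},V')$ which commutes with the shifts. A {\em Toeplitz contraction} is the compression of a filter to non-negative times. Its adjoint is again a Toeplitz contraction.

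Sequences are identified with their Fourier series, and $P_+$ is the projection on non-negative times. Thus $\ell^2(\mathbb{N},\mathbb{R})$ is the set of functions of the Hardy space $H^2$ with real coefficients. Any measurable operator-valued symbol with $\|\Phi(z)\|\leq1$ and $\Phi(\bar z)=\overline{\Phi(z)}$ defines a Toeplitz contraction $a\mapsto P_+(\Phi a)$. All the symbols used below have this symmetry.

For $t\in\mathbb{R}$, define the unit vector
$$
e_t(z)=\frac{\sqrt{1-r^2}}{1-rz},\qquad r=\tanh(t/2).
$$
Then $e_0=1$ and, for $a\in H^2$ and $m\geq0$,
\begin{equation}\label{EqKernel}
\langle a,e_t\rangle=\sqrt{1-r^2}\,a(r),\quad\langle e_t,e_u\rangle=\sech\frac{t-u}2,\quad P_+(z^{-m}e_t)=r^me_t.
\end{equation}
For large $t$, the vector $e_t$ is spread over about $\exp(t)$ letters.

\begin{definition}
For $p\geq1$ and $t>0$, $\lambda_p(t)$ is the supremum of the numbers $\lambda\geq0$ such that, for every $u\in\mathbb{R}$, some product of $p$ Toeplitz contractions maps $e_{u+t}$ to $\lambda e_u$. The intermediate spaces $V$ are arbitrary.
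\end{definition}

This quantity is non-decreasing in $p$, and composition gives
\begin{equation}\label{EqSuper}
\lambda_{p+p'}(t+t')\geq\lambda_p(t)\lambda_{p'}(t').
\end{equation}

\begin{proposition}\label{PropReduction}
Let $t>0$ and $r=\tanh(t/2)$.
\begin{enumerate}
\item For any $p\geq1$, $\alpha_{2p+2}(N)\geq r^{2N}\lambda_p(t)^2$.
\item Let $S$ be a product of $q\geq0$ Toeplitz contractions of $\ell^2(\mathbb{N},\mathbb{R})$. If $|Se_t|\geq\eta>0$ a.e.\ on the circle, then $\alpha_{q+2}(N)\geq r^{N-1}\eta/\sqrt N$.
\end{enumerate}
\end{proposition}

The passage from operators to channels is made by the next lemma.

\begin{lemma}\label{LemGaussian}
Let $S_l:\ell^2(\mathbb{N},V_{l-1})\to\ell^2(\mathbb{N},V_l)$, $1\leq l\leq k$, be Toeplitz contractions, with $V_0=V_k=\mathbb{R}$. Then the upper left $N\times N$ corner of $S_k\cdots S_1$ is $k$-realizable.
\end{lemma}
\begin{proof}
Let $\xi_0,\dots,\xi_k$ be independent isonormal Gaussian processes on the spaces $\ell^2(\mathbb{N},V_l)$. Define $G_0=\xi_0$ and
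$$
G_l(a)=G_{l-1}(S_l^*a)+\xi_l\big((I-S_lS_l^*)^{1/2}a\big).
$$
Each $G_l$ is isonormal. Choose an orthonormal basis $(v_i)$ of $V_l$ and put $Y^l_n=(G_l(z^nv_i))_i$. This is an i.i.d.\ process whose alphabet is a finite or countable power of $\mathbb{R}$. It determines $G_l$, so $Y^0\to\dots\to Y^k$ is a Markov chain.

The pair $(Y^{l-1},Y^l)$ is Gaussian. Its cross-covariance is $S_l$, whose blocks depend only on the time difference, so the pair is stationary. By Lemma \ref{LemPatch} the chain is a $k$-cascade. Finally $E[G_k(a)G_0(b)]=\langle a,S_k\cdots S_1b\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropReduction}]
Each input letter is carried by its own copy of $e_t$, marked by a label $m$. In $\ell^2(\mathbb{Z},V)\otimes\ell^2(\mathbb{Z})$, give the vector $z^jv\otimes\delta_m$ the time $j$, and let the shift act by $(j,m)\mapsto(j+1,m+1)$. The change of index $(j,m)\mapsto(j,m-j)$ identifies this space with $\ell^2(\mathbb{Z},V\otimes\ell^2(\mathbb{Z}))$ and its usual shift. If $S$ is a Toeplitz contraction, so is $S\otimes I$.

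Let $D$ be a real contraction matrix indexed by $\{0,\dots,N-1\}$. Define
\begin{align*}
F\delta_m&=z^{m-N+1}e_t\otimes\delta_m,\\
\widetilde D(z^j\otimes\delta_{j+i})&=\sum_{i'=0}^{N-1}D_{i'i}\,z^j\otimes\delta_{j+i'},\\
R(z^j\otimes\delta_{j+i})&=N^{-1/2}\delta_{j+i}.
\end{align*}
The last two formulas apply for $0\leq i<N$, and $\widetilde D$ and $R$ vanish on the other basis vectors. All three maps are filters. Let $F_+$ be the compression of $F$, and let $\Delta=\diag(r^{N-1-m})_{0\leq m<N}$. By (\ref{EqKernel}),
$$
F_+\delta_m=\Delta_{mm}\,e_t\otimes\delta_m\qquad(0\leq m<N).
$$

1) Let $S$ be a product of $p$ Toeplitz contractions with $Se_t=\lambda e_0$, $\lambda>0$. The operator $G=(S\otimes I)F_+$ has $p+1$ factors, and $G\delta_m=\lambda\Delta_{mm}\,z^0\otimes\delta_m$ for $0\leq m<N$. The filter $\widetilde D$ preserves time, so it can be merged with an adjacent factor. Thus $G^*\widetilde DG$ is a product of $2p+2$ Toeplitz contractions, and its corner is $\lambda^2\Delta D\Delta$. Every matrix of norm at most $r^{2N}\lambda^2$ has this form. Lemma \ref{LemGaussian} concludes.

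2) Let $b=Se_t$. Compose $(S\otimes I)F_+$ with the compression of the single filter $R\widetilde D((\eta/b)\otimes I)$. For $0\leq m<N$, this filter maps $b\otimes\delta_m$ to $\eta N^{-1/2}\sum_{m'}D_{m'm}\delta_{m'}$. The product has $q+2$ factors and its corner is $\eta N^{-1/2}D\Delta$. Every matrix of norm at most $r^{N-1}\eta/\sqrt N$ has this form.
\end{proof}

\section{Length of a Cascade Imitating a Time-Varying Channel}\label{SecLength}

In this section, the bound (\ref{EqUpper}) is matched by constructions.

\begin{proposition}\label{PropSharp}
Let $N\to\infty$.
\begin{enumerate}
\item For fixed $k\geq2$, there is $c_k>0$ such that
$$
c_k\frac{(\ln N)^{k-2}}N\leq\alpha_k(N)\leq e\,\frac{(\ln N)^{k-2}}N.
$$
\item If $k/\ln N\to c\in(0,\infty)$, then $\alpha_k(N)=N^{-\delta(c)+o(1)}$, where
$$
\delta(c)=\frac2\pi\arctan\frac2{\pi c}-\frac c2\ln\Big(1+\frac4{\pi^2c^2}\Big).
$$
\item If $k/\ln N\to\infty$, then
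$$
\ln\frac1{\alpha_k(N)}=\Big(\frac2{\pi^2}+o(1)\Big)\frac{\ln^2N}k+o(1).
$$
\end{enumerate}
\end{proposition}

Since $\delta(c)\to1$ as $c\to0$, monotonicity also gives $\alpha_k(N)=N^{-1+o(1)}$ when $2\leq k=o(\ln N)$.

The constructions use the Toeplitz contraction $\Lambda$ with symbol $-i\sgn(\operatorname{Im}z)$, which is the one-sided Hilbert transform. They also use
$$
\Lambda_\theta=\cos\theta\,I+\sin\theta\,\Lambda,
$$
whose symbol has modulus $1$. Put $\zeta=\log\frac{1+z}{1-z}$, so that $z=\tanh(\zeta/2)$. The upper and lower half circles are the lines $\zeta=x\pm i\pi/2$, $x\in\mathbb{R}$. On them,
\begin{equation}\label{EqStrip}
d\sigma=\frac{dx}{2\pi\cosh x},\qquad|\cosh(\zeta/2)|^2=\frac{\cosh x}2,\qquad e_t=\frac{\cosh(\zeta/2)}{\cosh((\zeta-t)/2)}.
\end{equation}
Three lemmas precede the proof.

\begin{lemma}\label{LemProjection}
For any $a\in\ell^2(\mathbb{N},\mathbb{R})$ and $u\in\mathbb{R}$, some Toeplitz contraction maps $a$ to $\langle a,e_u\rangle e_u$. Consequently, $\lambda_p(t)\geq\lambda$ as soon as, for every $u$, some product $S$ of $p-1$ Toeplitz contractions satisfies $|\langle Se_{u+t},e_u\rangle|\geq\lambda$.
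\end{lemma}
\begin{proof}
Assume $a\neq0$, so that $a(z)\neq0$ a.e. Take the symbol $\varphi=\bar ae_u/(a\bar e_u)$. With $r=\tanh(u/2)$ and $\psi=(1-rz)a$, one has $\varphi a=\bar\psi/(1-rz)$. For $j\geq0$, the $j$-th Fourier coefficient of this function is $\langle(1-rz)^{-1},z^j\psi\rangle=r^j\psi(r)$. Hence
$$
P_+(\varphi a)=\frac{(1-r^2)a(r)}{1-rz}=\langle a,e_u\rangle e_u.
$$
For the second statement, take $a=Se_{u+t}$ and multiply $\varphi$ by a suitable constant in $[-1,1]$.
\end{proof}

\begin{lemma}\label{LemSpectral}
For all $t,u\in\mathbb{R}$ and all integers $q\geq0$,
$$
\langle\Lambda^qe_t,e_u\rangle=\int_{\mathbb{R}}(-i\tanh\pi\tau)^q\,e^{i\tau(t-u)}\sech(\pi\tau)\,d\tau.
$$
\end{lemma}
\begin{proof}
Let $d=t-u$. For $q=0$ both sides equal $\sech(d/2)$. Put $\gamma=(i\pi-d)/2$. By (\ref{EqStrip}), the integral of $e_t\bar e_u\,d\sigma$ over the upper half circle is
$$
\frac1{2\pi}\int_{\mathbb{R}}\frac{dx}{\cosh x+\cosh\gamma}=\frac\gamma{\pi\sinh\gamma}=\Big(\frac12+\frac{id}{2\pi}\Big)\sech\frac d2.
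$$
The lower half circle gives the conjugate. Hence $\langle\Lambda e_t,e_u\rangle=(d/\pi)\sech(d/2)$, and an integration by parts identifies this with the right side for $q=1$.

The vectors $e_t$ span a dense subspace of $H^2$, and the functions $e^{i\tau t}$ span a dense subspace of $L^2(\sech(\pi\tau)d\tau)$. By the case $q=0$, the map $e_t\mapsto e^{i\tau t}$ extends to a unitary operator. By the case $q=1$, it carries $\Lambda$ to multiplication by $-i\tanh\pi\tau$.
\end{proof}

\begin{lemma}\label{LemTransport}
If $t\to\infty$ and $p/t^2\to c\in(0,\infty)$, then
$$
\liminf\lambda_p(t)\geq\exp\big(-1/(2\pi^2c)\big).
$$
\end{lemma}
\begin{proof}
The proof is given in \ref{SecAppendix}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSharp}]
~

1) The upper bound follows from (\ref{EqUpper}) with $s=1-1/\ln N$. For the lower bound, let $I_q(d)$ be the integral of Lemma \ref{LemSpectral} with $d=t-u$. Integration by parts, with
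$$
(\tanh^q\sech)'=\big(q\tanh^{q-1}-(q+1)\tanh^{q+1}\big)\sech,
$$
gives $(q+1)I_{q+1}=(d/\pi)I_q-qI_{q-1}$. Thus $I_q(d)=M_q(d/\pi)\sech(d/2)$, where
$$
M_0=1,\qquad M_1(y)=y,\qquad(q+1)M_{q+1}=yM_q-qM_{q-1}.
$$
These are Meixner--Pollaczek polynomials. The recurrence shows that $q!M_q$ is the characteristic polynomial of a real symmetric tridiagonal matrix of size $q$. Its zeros are therefore real, and there is $c>0$, depending on $q$, such that
$$
|M_q(y\pm i/2)|\geq c(1+|y|)^q\qquad(y\in\mathbb{R}).
$$
By (\ref{EqKernel}), the identity
$$
\Lambda^qe_t=M_q\big((t-\zeta)/\pi\big)\,e_t
$$
holds at every point $z=\tanh(u/2)$. It therefore holds in the disc and a.e.\ on the circle.

By (\ref{EqStrip}), $|e_t|^2=\cosh x/\cosh(x-t)$. For $t>0$ this is at least $\exp(-t)$ for all $x$, and at least $1$ for $x\geq t/2$. Treating $x\leq t/2$ and $x\geq t/2$ separately,
$$
|\Lambda^qe_t|\geq c\min\big\{(t/2\pi)^q\exp(-t/2),\,1\big\}\quad\text{a.e.}
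$$
Take $q=k-2$ and $t=\ln(2N-1)$. Then $r=1-1/N$ and $r^{N-1}\geq1/e$. The second statement of Proposition \ref{PropReduction} gives the lower bound.

\medskip
In the two remaining cases, take $p=\lfloor k/2\rfloor-1$ and $t=\ln N+\ln\ln N$. Then $r^{2N}\to1$, and the first statement of Proposition \ref{PropReduction} gives
\begin{equation}\label{EqLower}
\alpha_k(N)\geq(1-o(1))\,\lambda_p(t)^2.
\end{equation}

2) Let $\theta_0=\arctan(2/(\pi c))$, so that $\delta(c)=2\theta_0/\pi+c\ln\cos\theta_0$. The upper bound is (\ref{EqUpper}) with $s=2\theta_0/\pi$.

Define $\theta\in(0,\pi/2)$ by $\pi p\tan\theta=t$. Then $\theta\to\theta_0$. By Lemma \ref{LemSpectral}, with $v=\pi\tau$,
$$
\langle\Lambda_\theta^{p-1}e_{u+t},e_u\rangle=\frac1\pi\int_{\mathbb{R}}\frac{\cosh^{p-1}(v-i\theta)}{\cosh^pv}\,e^{ivt/\pi}dv.
$$
The integrand is analytic and decays exponentially in the strip $0\leq\operatorname{Im}v\leq\theta$. Moving the contour to $\operatorname{Im}v=\theta$ gives
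$$
\frac{e^{-\theta t/\pi}}{\pi\cos^p\theta}\int_{\mathbb{R}}\Big(\frac{e^{iv\tan\theta}}{1+i\tan\theta\tanh v}\Big)^p\sech v\,dv.
$$
The quantity in parentheses has modulus $(1+\tan^2\theta\tanh^2v)^{-1/2}$. So the range $|v|\geq1$ contributes an amount exponentially small in $p$, and on $|v|\leq1$ this modulus is at most $\exp(-c'v^2)$ for some $c'>0$. Near $0$, the logarithm of the same quantity is $-\frac12v^2\tan^2\theta+O(|v|^3)$. After the substitution $v=y/\sqrt p$, dominated convergence shows that the integral is asymptotic to $\sqrt{2\pi/p}\,/\tan\theta_0$. By Lemma \ref{LemProjection},
$$
\ln\lambda_p(t)\geq-\theta t/\pi-p\ln\cos\theta-O(\ln p)=-\big(\tfrac12\delta(c)+o(1)\big)\ln N.
$$
The lower bound follows from (\ref{EqLower}).

3) Take $s=4\ln N/(\pi^2k)$ in (\ref{EqUpper}). Since $s\to0$,
$$
\ln\frac1{\alpha_k(N)}\geq s\ln N-(1+o(1))\frac{k\pi^2s^2}8=\Big(\frac2{\pi^2}-o(1)\Big)\frac{\ln^2N}k.
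$$
For the reverse inequality, by (\ref{EqLower}), it suffices to prove that
$$
\ln\frac1{\lambda_p(t)}\leq(1+o(1))\frac{t^2}{2\pi^2p}+o(1).
$$
By passing to subsequences, $t^2/p$ may be assumed to converge in $[0,\infty]$.

If the limit is finite and positive, this is Lemma \ref{LemTransport}. If it is $0$, then monotonicity in $p$ and Lemma \ref{LemTransport} with arbitrarily large $c$ give $\lambda_p(t)\to1$.

If it is infinite, put $J=\lfloor t^2/p\rfloor$, $t_0=t/J$ and $p_0=\lfloor p/J\rfloor$. Then $t_0\sim p/t\to\infty$ and $p_0/t_0^2\to1$. By (\ref{EqSuper}) and Lemma \ref{LemTransport},
$$
\lambda_p(t)\geq\lambda_{p_0}(t_0)^J\geq\exp\big(-(1+o(1))J/(2\pi^2)\big).
$$
\end{proof}

\begin{corollary}\label{CorLength}
Fix $0<\alpha<1$. As $N\to\infty$, the least $k$ for which every real $N\times N$ matrix of norm at most $\alpha$ is $k$-realizable is
$$
\Big(\frac2{\pi^2}+o(1)\Big)\frac{\ln^2N}{\ln(1/\alpha)}.
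$$
The same asymptotic number is already needed for the matrix $\alpha\diag((-1)^n)$.
\end{corollary}
\begin{proof}
For $k=\lfloor c\ln^2N\rfloor$, Proposition \ref{PropSharp} gives $\alpha_k(N)\to\exp(-2/(\pi^2c))$. Realizability is monotone in $k$, and the upper bound on $\alpha_k(N)$ was obtained from the alternating diagonal matrix alone.
\end{proof}

\section{Classification of Cascades with a Binary Source}\label{SecBinary}

In this section, the source is a sequence of independent fair bits, written as $\pm1$, and the output is binary.

\begin{proposition}\label{PropBinary}
~
\begin{enumerate}
\item Fix $0<\epsilon<1/2$. Let $k(N,\epsilon)$ be the least $k$ with the following property: for all $p_0,\dots,p_{N-1}\in[\epsilon,1-\epsilon]$, some $k$-cascade acts on the first $N$ source letters as independent binary symmetric channels with crossover probabilities $p_n$. As $N\to\infty$,
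$$
\frac{2/\pi^2-o(1)}{\ln(1/(1-2\epsilon))}\leq\frac{k(N,\epsilon)}{\ln^2N}\leq\frac{2/\pi^2+o(1)}{\ln(1/\cos\pi\epsilon)}.
$$
\item For every $k\geq1$, there is a $(k+1)$-cascade with finite alphabets whose input/output distribution is not that of any $k$-cascade with standard alphabets.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a cascade realizing a diagonal matrix $C$, as built in Lemma \ref{LemGaussian}, and replace the letters of $X$ and $Z$ by their signs. The chain is still Markov, its processes are i.i.d., and consecutive pairs are stationary. By Lemma \ref{LemPatch} it is a cascade of the same length. The pairs $(X_n,Z_n)$, $n<N$, are independent. By the formula for the sign correlation of two Gaussian variables,
\begin{equation}\label{EqSign}
P(X_n\neq Z_n)=\frac1\pi\arccos C_{nn},\qquad E[X_nZ_n]=\frac2\pi\arcsin C_{nn}.
\end{equation}

1) For the upper bound, apply Corollary \ref{CorLength} to $C=\diag(\cos\pi p_n)$, whose norm is at most $\cos\pi\epsilon$. For the lower bound, let $p_n$ alternate between $\epsilon$ and $1-\epsilon$. Then $E[X_nZ_n]=(-1)^n(1-2\epsilon)$. If $k=\lfloor c\ln^2N\rfloor$ channels suffice for arbitrarily large $N$, then (\ref{EqMain}) with $s=4\ln N/(\pi^2k)$ gives $1-2\epsilon\leq\exp(-2/(\pi^2c))$.

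2) For $k=1$, use the example of Section \ref{SecModel}. Let $k\geq2$. By the construction for the first statement of Proposition \ref{PropSharp}, and by (\ref{EqSign}), there is a $(k+1)$-cascade with binary input and output such that
$$
\sum_{n<N}(-1)^nE[X_nZ_n]\geq c(\ln N)^{k-1},
$$
where $c>0$ depends only on $k$. Fix $N\geq3$ so large that the right side exceeds $e(\ln N)^{k-2}$.

Quantize each intermediate process letter by letter with a finite partition. Form the Markov chain whose consecutive pairs have the distributions of the quantized pairs. By Lemma \ref{LemPatch}, it is a $(k+1)$-cascade with finite alphabets. Its correlations are given by (\ref{EqRho}) with the operator
$$
K_{k+1}\Pi_kK_k\cdots\Pi_1K_1,
$$
where $\Pi_l$ is the conditional expectation given the quantized process $Y^l$. Along refining partitions which generate the $\sigma$-fields of the alphabets, each $\Pi_l$ converges strongly to the identity. So the alternating sum still exceeds $e(\ln N)^{k-2}$ for fine enough partitions. By (\ref{EqLog}), no $k$-cascade has these correlations.
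\end{proof}

The first statement fixes the order of $k(N,\epsilon)$. Its leading constant is not determined here.

\appendix
\section{Proof of Lemma \ref{LemTransport}}\label{SecAppendix}

Put $W=\sqrt t$, $L=\lceil W^3\rceil$ and
$$
a_u=\frac1{\sqrt{2\pi W}}\int_0^We_{u+v}\,dv.
$$
The vector $e_{u+t}$ is first widened to $a_{u+t}$, then moved to $a_u$ by a power of $\Lambda_\theta$, and finally narrowed to $e_u$. All the limits below are uniform in $u$.

\medskip
{\em Step 1: there is a product $S_u$ of $L+2$ Toeplitz contractions such that $\|S_ue_u-a_u\|\to0$.}

Let $V=L^2([0,W],dv/W)$, and let $b_u\in\ell^2(\mathbb{N},V)$ be the unit vector whose component at $v$ is $e_{u+v}$. The first factor embeds $\mathbb{R}$ in $V$ as the constants.

For $1\leq l\leq L$, the next factor acts on the component at $v$ by the symbol of Lemma \ref{LemProjection} which maps $e_{u+(l-1)v/L}$ to $\sech(v/2L)\,e_{u+lv/L}$. These symbols are jointly continuous in $(z,v)$, so they define Toeplitz contractions of $\ell^2(\mathbb{N},V)$. The resulting vector has components $\sech^L(v/2L)\,e_{u+v}$. Since $\sech y\geq\exp(-y^2/2)$, its distance to $b_u$ is at most $W^2/(8L)$, which tends to $0$.

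The last factor has the symbol
$$
\Phi(z)y=\frac{a_u(z)}{|a_u(z)|}\,\frac{\langle y,b_u(z)\rangle_V}{\|b_u(z)\|_V},
$$
which has norm $1$ a.e. It satisfies
$$
\|P_+(\Phi b_u)-a_u\|\leq\big\|\,\|b_u\|_V-|a_u|\,\big\|_{L^2(\sigma)}.
$$
It remains to show that the right side tends to $0$.

By (\ref{EqStrip}), division by $\sqrt{4\pi}\cosh(\zeta/2)$ is an isometry from $L^2(\sigma)$ onto two copies of $L^2(\mathbb{R},dx)$, one for each half circle. It maps $e_u$ to the pair of functions $\chi_\pm(x-u)$, where
$$
\chi_\pm(x)=\frac1{\sqrt{4\pi}}\sech\frac{x\pm i\pi/2}2,\qquad\int\chi_\pm=\sqrt\pi,\qquad\int|\chi_\pm|^2=\frac12.
$$
Now substitute $x=u+Wy$ and multiply by $\sqrt W$, which is again an isometry. The functions $a_u$ and $\|b_u\|_V^2$ become, respectively,
$$
\frac1{\sqrt{2\pi}}\int_0^1W\chi_\pm(W(y-y'))\,dy'\quad\text{and}\quad\int_0^1W|\chi_\pm(W(y-y'))|^2\,dy'.
$$
Both are convolutions of $1_{[0,1]}$ with rescalings of a fixed integrable kernel. As $W\to\infty$, the first tends to $2^{-1/2}1_{[0,1]}$ in $L^2$. The second tends to $\frac121_{[0,1]}$ in $L^1$, so its square root also tends to $2^{-1/2}1_{[0,1]}$ in $L^2$. This completes Step 1.

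\medskip
{\em Step 2: transport of $a_{u+t}$.}

Let $q=p-2L-5$, so that $q/t^2\to c$. Define $\theta\in(0,\pi/2)$ by $\pi q\tan\theta=t$. Then $q\tan^2\theta\to1/(\pi^2c)$, and hence
$$
\cos^q\theta\longrightarrow\exp\big(-1/(2\pi^2c)\big).
$$
Let $\kappa(y)=\frac1{2\pi}\big|\int_0^1e^{iyv}dv\big|^2$. By Plancherel's theorem, $\kappa$ is a probability density. Lemma \ref{LemSpectral}, with $\tau=y/W$, gives $\|a_u\|\leq1$ and
$$
\langle\Lambda_\theta^qa_{u+t},a_u\rangle=\int_{\mathbb{R}}\Big(\cos\theta-i\sin\theta\tanh\frac{\pi y}W\Big)^qe^{iyt/W}\sech\Big(\frac{\pi y}W\Big)\kappa(y)\,dy.
$$
For fixed $y$,
$$
q\log\Big(1-i\tan\theta\tanh\frac{\pi y}W\Big)=-\frac{iyt}W+O\Big(\frac t{W^3}\Big)+O\Big(\frac{q\tan^2\theta}{W^2}\Big)=-\frac{iyt}W+o(1).
$$
The integrand is bounded in modulus by $\kappa$. By dominated convergence,
$$
\langle\Lambda_\theta^qa_{u+t},a_u\rangle\longrightarrow\exp\big(-1/(2\pi^2c)\big).
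$$

\medskip
{\em Step 3: conclusion.}

The operator $S=S_u^*\Lambda_\theta^qS_{u+t}$ is a product of $q+2L+4=p-1$ Toeplitz contractions. By Steps 1 and 2,
$$
\langle Se_{u+t},e_u\rangle=\langle\Lambda_\theta^qS_{u+t}e_{u+t},S_ue_u\rangle\longrightarrow\exp\big(-1/(2\pi^2c)\big).
$$
Lemma \ref{LemProjection} completes the proof. \qed

\end{document}
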